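\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Pre-Trained Model Calibration under Covariates Missing Not at Random: Minimax Regret without Identification}
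\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a contextual bandit in which any subset of $d$ covariates may be missing not at random, and the decision maker holds a pre-trained generative model of them. Existing regret guarantees grow linearly in the horizon $T$ once the pre-trained model is biased. We show that rewards can remove selection bias. Each covariate may affect its own missingness, and distort the pre-trained model, through an arbitrary measurable function. We assume a bound on one-dimensional conditional densities, but no smoothness, positivity or identifiability. The minimax cost of calibration is then of order $\sqrt d\,\cE^{1/4}T^{3/4}$, where $\cE$ is the model elasticity, and the exponent of every parameter in our bound is optimal. The proof rests on a general theorem: for decision-making, each missing covariate can be replaced by about $d/\varepsilon^2$ random values at a cost of $\varepsilon$ per round. The lower bound holds even when the pre-trained model is the exact law of the complete records. In contrast, an exact model of the whole population gives $\sqrt T$ regret under arbitrary self-masking.
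\end{abstract}

\section{Introduction}\label{sec:intro}

Pricing, recommendation and clinical decision support all require acting on records with blanks in them. The blanks are seldom accidental. A customer withholds her income because it is high, and a patient skips a question because of what the answer would be. Such covariates are \emph{missing not at random} (MNAR): the chance that a value is hidden depends on the value itself \cite{Rubin}.

Hu and Simchi-Levi \cite{HSL} studied contextual bandits in which a pre-trained model fills in a missing covariate. They bounded the cost of imputation by a term linear in the horizon, whose slope is governed by a quantity they call model elasticity. When the covariate is missing at random (MAR), they calibrate the model on the rounds where it is observed. They pose calibration under MNAR as their first open problem.

There are two obstacles. First, the observed covariates do not identify an MNAR mechanism. A model trained on complete records can fit all covariate data perfectly and still be wrong on the rounds where it is used. Second, the functional form of the mechanism is rarely known, and $d$ covariates produce $2^d$ missingness patterns. However, the decision maker (DM) needs only good actions, and she receives a reward even when the covariates stay hidden. We therefore ask:
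\begin{center}
\emph{Can rewards correct a pre-trained model for selection of unknown functional form, and what is the smallest regret at which this can be done?}
\end{center}

\subsection{Our Contribution}

We let the law of the missing values differ from the pre-trained model by one unknown factor per missing covariate. Each factor is an \emph{arbitrary} function of that covariate, and its dependence on the observed data ranges over a class $\cT$. This covers self-censoring, additive logistic nonresponse, training on complete records, and label shift. Regret is measured against the best policy that sees what the DM sees. We prove four results.
\begin{enumerate}
\item \textbf{A reduction to finitely many values} (Theorem \ref{thm:grid}). Draw $m$ random values for each covariate and act as if no other values existed. This loses $\widetilde O(\sqrt{\cE Cd/m})$ per round, where $\cE$ is the elasticity and $C$ bounds the conditional density of one covariate given the others. No model of the missingness mechanism is needed here.
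\item \textbf{Calibration from rewards} (Theorem \ref{thm:regret}). With $K$ actions, a reward class $\cF$ and a set $\cP$ of candidate pre-trained models,
\[
\Reg(T)=\widetilde O\Big(\sqrt{KT\log(|\cF||\cP|)}+\min\big\{\sqrt{\cE}\,T,\ \sqrt d\,(KC\cE\log|\cT|)^{1/4}\,T^{3/4}\big\}\Big).
\]
\item \textbf{Optimality} (Theorem \ref{thm:lower}). None of the exponents of $T,d,K,C,\cE$ and $\log|\cT|$ in the calibration term can be improved. For a fixed number of actions, that term is optimal up to a constant factor.
\item \textbf{The pre-training data set the exponent} (Theorem \ref{thm:pop}). Under arbitrary self-masking, an exact model of the population gives $\sqrt T$ regret, whereas an exact model of the complete records leaves $T^{3/4}$.
\end{enumerate}
These results are statistical. Section \ref{subsec:regret} shows that a polynomial-time algorithm of the same generality would learn noisy parities.

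\subsection{Roadmap of the Paper}
Section \ref{sec:setup} defines the model. Section \ref{sec:alg} gives the algorithm, the oracle inequality for random grids, and the regret bound. Section \ref{sec:limits} contains the lower bound and the result for population-trained models. The proofs are in the appendices.

\section{Related Works}

Our results bear on \textbf{bandits with imputed contexts}, \textbf{inference under nonignorable missingness} and \textbf{prediction with missing values}. The proofs draw on \textbf{importance sampling} and \textbf{dimension-free bandit learning}. We discuss each in turn.

\paragraph{Bandits with Imputed Contexts:} The closest works are \cite{HSL} and Yan, Zhang and Guo \cite{YZG}. Under MNAR, the bound of \cite{HSL} contains the term $(K\cE^{\cF}_{\PP}(\tilde g))^{1/2}T$, where $\cE^{\cF}_{\PP}(\tilde g)$ is their elasticity. For linear rewards in dimension $d$, \cite{YZG} obtain $\widetilde O(d\sqrt T+\delta_0d^{3/2}T)$, where $\delta_0$ measures the error of a pre-trained generative model. Both bounds allow any form of bias, and both charge for it in every round. Kirschner and Krause \cite{KK} assume that the law of the hidden context is known, and Dasarathy, Gattani and Jain \cite{DGJ} study randomly masked features. Xiong, Talluri and Wang \cite{XTW} calibrate a predictor of unobserved customer choices when its bias is affine or nearly monotone.

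\paragraph{Inference under Nonignorable Missingness:} Writing the law of the nonrespondents as a tilt of the law of the respondents is classical \cite{SRR,KY}. The tilt is usually varied in a sensitivity analysis, or identified through a follow-up sample \cite{KY}, a refreshment sample \cite{HIRR}, or a shadow variable with a completeness condition \cite{DH,ZY}. Caramanis, Kalavasis and Kouridakis \cite{CKK} show that, when a fraction of the records is masked arbitrarily, accurate estimation of a Gaussian mean needs exponentially many samples in $d$. We neither identify nor estimate the tilt.

\paragraph{Prediction with Missing Values:} Ayme et al.\ \cite{ABDS} show that the number of patterns can enter the minimax risk. Sell, Berrett and Cannings \cite{SBC} and Ma, Wang and Samworth \cite{MWS} obtain minimax rates from smoothness and structural conditions on the regression function. Our bounds are polynomial in $d$ and use no smoothness.

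\paragraph{Importance Sampling:} Ordinary importance sampling needs a sample size exponential in the divergence between target and proposal \cite{CD}. See \cite{GEM} for conditions under which the size is polynomial in the dimension. Summing over all combinations of coordinatewise samples is the product-form, or tensor, estimator \cite{Ait,KCJ}. Planting the true value among the samples comes from \cite{Neal,ADH}, and the fact that a short statistic reveals little about a typical sample is standard, as in \cite{BZV}. Our new ingredient is Lemma \ref{lem:plant}, which shows that the costs of planting add over dependent coordinates.

\paragraph{Dimension-Free Bandit Learning:} For $d=1$, sampling the covariate space is a form of Maurey's empirical method \cite{Pisier}. The exponent $3/4$ is familiar from linear contextual bandits of unbounded dimension \cite{AL,FR}. Our algorithm uses Exp4 \cite{ACFS}, and the covering step of \cite{BLLRS} for infinite classes.

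\subsection{Notations}
The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\widetilde O$ also hides logarithmic factors. Logarithms are natural. We write $[n]=\{1,\dots,n\}$, $z_S=(z_j)_{j\in S}$, and $z_{-j}$ for $z$ without coordinate $j$. For measures $\nu_j$, $\nu_S$ is their product over $S$. We write $Ph$ for $\int h\,dP$ and $\|\cdot\|_\infty$ for the essential supremum. All spaces are standard Borel and all functions are measurable. Ties are broken by a fixed order.

\section{Problem Setup}\label{sec:setup}

In round $t\in[T]$, nature draws a context $x_t\in\cX$, covariates $z_t\in\cZ_1\times\dots\times\cZ_d$, a missing set $S_t\subseteq[d]$, and rewards $r_t(a)\in[0,1]$ for the actions $a\in\cA=[K]$. These draws are i.i.d.\ over rounds. The DM sees the \emph{observation}
\[
o_t=(x_t,\ S_t,\ z_{t,[d]\setminus S_t}),
\]
chooses $a_t$, and receives only $r_t(a_t)$. Up to a rescaling of rewards, the protocol of \cite{HSL} is the case $d=1$.

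\begin{assumption}\label{ass:reward}
$\EE[r(a)\mid x,z,S]=f^*(x,z,a)$ for some $f^*$ in a known finite class $\cF$ of $[0,1]$-valued functions.
\end{assumption}

Let $\mu(o,a)=\EE[f^*(x,z,a)\mid o]$. A policy $\pi$ maps observations to actions and has value $V(\pi)=\EE\,\mu(o,\pi(o))$. We define
\[
V^*=\EE\max_a\mu(o,a),\qquad \Reg(T)=TV^*-\EE\sum_{t=1}^Tr_t(a_t).
\]
The benchmark knows the entire data law, including the missingness mechanism. The oracle of \cite{HSL} also sees the hidden values, so their regret equals $\Reg(T)+T(\EE\max_af^*(x,z,a)-V^*)$. The second term is the same for all algorithms. Thus $\Reg(T)=o(T)$ means that their regret has the smallest possible slope.

The DM has a point imputer $\tilde g$, which completes $o$ to a full covariate vector $\tilde g(o)$. She also has probability measures $\nu_j$ on $\cZ_j$ from which she can sample, and a finite set $\cP$ of pre-trained conditional densities $p(z\mid x)$ with respect to $\nu_{[d]}$. We suppose that the true law of $z_S$ given $o$ has a density $q(z_S\mid o)$ with respect to $\nu_S$.

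\begin{assumption}\label{ass:tilt}
The DM knows a class $\cT$ of nonnegative functions of $o$. There exist $p\in\cP$ and, for each $j\in[d]$ and $y\in\cZ_j$, a function $\tau_j^y\in\cT$ such that
\begin{equation}\label{eq:tilt}
q(z_S\mid o)\ \propto\ p(z\mid x)\prod_{j\in S}\tau_j^{z_j}(o),
\end{equation}
up to a positive factor that depends only on $o$.
\end{assumption}

The only requirement on the map $y\mapsto\tau_j^y$ is that $\tau_j^y(o)$ be jointly measurable. When $\cT=[0,\infty)$ is the class of constants, the factors in \eqref{eq:tilt} are arbitrary nonnegative functions $w_j(z_j)$.

\begin{example}
Assumption \ref{ass:tilt} holds in each of the following cases.
\begin{itemize}
\item \emph{MAR.} The model $p$ is the population law and $\PP(S\mid x,z)$ is any function of $o$. Take $\tau\equiv1$.
\item \emph{Self-censoring.} The model $p$ is the population law, and given $(x,z)$ the covariates go missing independently with probabilities $\tau_j^{z_j}(x)$. In the MAR model of \cite{HSL}, one member of a known class is the propensity. Here the hidden value chooses the member. If the probabilities do not depend on $x$, we speak of \emph{self-masking}. They may equal $0$ or $1$.
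\item \emph{Training on complete records.} The model $p$ is the law of $z$ given $x$ and $S=\emptyset$, and $\PP(S\mid x,z)=\PP(\emptyset\mid x,z)\,h(o)\prod_{j\in S}w_j(z_j)$ for arbitrary $h$ and $w_j$. This includes independent nonresponse with log-odds $h_j(x)+s_j(z_j)$, and all-or-nothing nonresponse with log-odds $h_0(x)+\sum_js_j(z_j)$. Take $\cT=[0,\infty)$.
\item \emph{Label shift.} In any of these cases, $p$ is further reweighted by an unknown positive product $\prod_jv_j(z_j)$. It suffices to close $\cT$ under positive scaling.
\end{itemize}
\end{example}

\section{Algorithmic Framework}\label{sec:alg}

We first describe the algorithm and the two quantities that govern its performance. We then give an oracle inequality and convert it into a regret bound.

\subsection{Calibration on a Random Grid}

\noindent\textbf{Algorithmic Idea.} An arbitrary function $y\mapsto\tau_j^y$ cannot be estimated. However, it appears in \eqref{eq:tilt} only when $z_j$ is missing, so it affects $\mu$ only through integrals over $z_j$. We replace these integrals by sums over $m$ random points per covariate, drawn once and shared by all rounds and patterns. The unknown mechanism then becomes a $d\times m$ table with entries in $\cT$, and rewards are used to choose among the tables.

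\medskip
\noindent\textbf{Grid Policies.} A \emph{random grid} is an array $G=(G_{j,i})_{j\in[d],i\in[m]}$ of independent points with $G_{j,i}\sim\nu_j$. For $i\in[m]^S$, let $G[i]=(G_{j,i_j})_{j\in S}$, and let $z[i]$ be the covariate vector that completes $o$ with $G[i]$. Given $\theta>0$, the point imputer screens the actions:
\[
\cA_f(o)=\big\{a:\ f(x,\tilde g(o),a)\ge\max_{a'}f(x,\tilde g(o),a')-\theta\big\}.
\]
Each $f\in\cF$, $p\in\cP$ and table $\tau=(\tau_{j,i})\in\cT^{d\times m}$ defines the policy
\begin{equation}\label{eq:policy}
\pi_{f,p,\tau}(o)=\argmax_{a\in\cA_f(o)}\ \sum_{i\in[m]^S}f(x,z[i],a)\,p(z[i]\mid x)\prod_{j\in S}\tau_{j,i_j}(o).
\end{equation}

\noindent\textbf{Full Algorithm Description.} We treat two kinds of class $\cT$. If $\cT$ is finite with $|\cT|\ge2$, put $L=\log|\cT|$. If $\cT$ is infinite and lies in a linear space of dimension $D$, put $L=D\log(16edK^2T)$. The class $[0,\infty)$ has $D=1$. With the bounds $\cE$ and $C$ defined in Section \ref{subsec:elasticity}, let
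\[
H=Kd^2CL\log(eK).
\]
Algorithm \ref{alg} trusts the imputer when $T\le H/\cE$ and calibrates otherwise.

\begin{algorithm}[ht]
\caption{Calibration on a Random Grid ($\mathsf{GridCal}$)}\label{alg}
\begin{algorithmic}
\State \textbf{Require:} $\cF,\cP,\cT$; imputer $\tilde g$; measures $\nu_j$; bounds $\cE,C$; horizon $T$.
\If{$T\le H/\cE$}
\State Let $\Pi$ consist of the plug-in policies $o\mapsto\argmax_af(x,\tilde g(o),a)$, $f\in\cF$.
\Else
\State Set $m=\big\lceil\sqrt{T\cE C\log(eK)/(KL)}\,\big\rceil$ and $\theta=\sqrt{\cE m/(Cd\log(eK))}$.
\State Draw a random grid $G$ and let $\Pi$ consist of all policies \eqref{eq:policy}.
\If{$\cT$ is infinite}
\State Act arbitrarily for $\min\{T,\lceil\sqrt{T\Gamma}\rceil\}$ rounds, where $\Gamma=\log(|\cF||\cP|)+dmL$.
\State Keep in $\Pi$ one policy for each pattern of actions on those observations.
\EndIf
\EndIf
\State Run Exp4 over $\Pi$ for the remaining rounds.
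\end{algorithmic}
\end{algorithm}

\subsection{Model Elasticity and Conditional Concentration}\label{subsec:elasticity}

\begin{definition}[Elasticity]
The \emph{elasticity} of $\tilde g$ is $\EE\max_a\big(f^*(x,z,a)-f^*(x,\tilde g(o),a)\big)^2$. We write $\cE\in(0,1]$ for an upper bound on it.
\end{definition}

This is the notion of \cite{HSL}, evaluated at $f^*$ only and with the maximum over actions inside the expectation. It is at most $K\cE^{\cF}_{\PP}(\tilde g)$, so $\sqrt{\cE}\,T$ corresponds to their linear term.

\begin{definition}[Concentration]
For $j\in S$, let $q_j(\cdot\mid o,z_{S\setminus j})$ be the conditional density of $z_j$ with respect to $\nu_j$. The \emph{concentration} is
\[
\frac1d\,\EE\sum_{j\in S}\big\|q_j(\cdot\mid o,z_{S\setminus j})\big\|_\infty .
\]
We write $C\ge1$ for an upper bound on it.
\end{definition}

Concentration involves one coordinate at a time, so it can be bounded while the joint density is exponentially large in $d$. It might seem to hide a positivity condition on the mechanism. The next proposition shows that it does not.

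\begin{proposition}\label{prop:conc}
Suppose that Assumption \ref{ass:tilt} holds and that the functions in $\cT$ depend only on $x$. If the population law of $z$ given $x$ has a density $p^*$ with respect to $\nu_{[d]}$, then the concentration is at most $\frac1d\sum_j\EE\|p_j^*(\cdot\mid x,z_{-j})\|_\infty$.
\end{proposition}

For example, let $z$ be Gaussian given $x$, with $\EE z_j^2\le1$ and $\mathrm{Var}(z_j\mid x,z_{-j})\ge\sigma^2$. With standard Cauchy $\nu_j$, we may take $C\lesssim1/\sigma$ in every dimension and under every such mechanism.

\subsection{Oracle Inequality for Random Grids}

Let $\pi_G$ be the policy that knows $f^*$ and $q$ but uses $q$ only on the grid:
\begin{equation}\label{eq:piG}
\pi_G(o)=\argmax_{a\in\cA_{f^*}(o)}\ \sum_{i\in[m]^S}f^*(x,z[i],a)\,q(G[i]\mid o).
\end{equation}

\begin{theorem}\label{thm:grid}
Suppose that the elasticity is at most $\cE$ and the concentration is at most $C$. Assumption \ref{ass:tilt} is not required. For $m\ge1$, put $\alpha=Cd\log(eK)/m$. Then for every $\theta>0$,
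\[
V^*-\EE_GV(\pi_G)\le12\sqrt{\alpha\cE}+2\theta\alpha+\cE/\theta .
\]
For $\theta=\sqrt{\cE/\alpha}$, the right side equals $15\sqrt{\cE Cd\log(eK)/m}$.
\end{theorem}

A direct variance calculation for \eqref{eq:piG} runs into the joint density $q$, which may be exponentially large. We argue differently. Suppose that each hidden value $z_j$ were secretly planted at a random position in row $j$ of the grid. The sum in \eqref{eq:piG} would then be proportional to an exact posterior mean, so $\pi_G$ would be a Bayes rule with extra information. We show that, even given the hidden values, a $K$-valued function of the grid can barely detect the planting: the Kullback--Leibler divergence is at most $\alpha$. The policy must therefore do almost as well when nothing is planted.

\subsection{Statistical Guarantee of Algorithm \ref{alg}}\label{subsec:regret}

\begin{theorem}\label{thm:regret}
Suppose that Assumptions \ref{ass:reward} and \ref{ass:tilt} hold, with elasticity at most $\cE$ and concentration at most $C$. If $\cT$ is finite, Algorithm \ref{alg} satisfies
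\[
\Reg(T)\le\sqrt{2KT\log(|\cF||\cP|)}+17\min\Big\{\sqrt{\cE}\,T,\ \sqrt d\,\big(KCL\cE\log(eK)\big)^{1/4}\,T^{3/4}\Big\}.
\]
If $\cT$ is an infinite subset of a finite-dimensional linear space, the same holds up to a universal constant factor.

Moreover, suppose only that the law of $(x,z,S)$ is within $\varepsilon$ in total variation, and the mean reward function is within $\varepsilon$ uniformly, of a pair that satisfies these hypotheses. Then the bound increases by at most $4\varepsilon T$.
\end{theorem}

The first term is the usual cost of learning the reward function. Choosing among several pre-trained models adds only $\log|\cP|$ to it. The second term is the cost of MNAR. Up to the horizon $H/\cE$ it is the plug-in cost $\sqrt{\cE}\,T$. Beyond that horizon it is the geometric mean of $\sqrt{\cE}\,T$ and $\sqrt{HT}$. Neither the number of patterns, the size of the spaces $\cZ_j$, nor the smallest observation probability appears.

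The last part of the theorem handles infinite $\cF$ and $\cP$ by covering. In particular, a regression model for the covariate, as in \cite{HSL}, can replace the generative model.

\begin{corollary}\label{cor:location}
Let $d=1$ and $z=g^*(x)+\eta$, where $g^*$ lies in a known finite class $\cG$ of $[-1,1]$-valued functions. Let $\eta$ be independent of $x$, with an unknown density that is supported on $[-1,1]$ and $\beta$-Lipschitz on $\mathbb R$. Suppose that Assumption \ref{ass:reward} holds and that $x\mapsto\PP(S=\{1\}\mid x,z)$ lies in $\cT$ for every $z$. Then Algorithm \ref{alg}, with suitable inputs, satisfies
\[
\Reg(T)\lesssim\sqrt{KT\log(|\cF||\cG|)}+\big(K\beta L\log(eK)\big)^{1/4}T^{3/4}.
\]
\end{corollary}

\noindent\textbf{Interactions.} Since Theorem \ref{thm:grid} does not use \eqref{eq:tilt}, richer mechanisms can be treated too. Let $\cT$ be finite, and let \eqref{eq:tilt} contain an arbitrary factor $\tau_A^{z_A}\in\cT$ for every nonempty $A\subseteq S$ with $|A|\le r$. The table then has at most $(dm)^r$ entries. With $m=\lceil(T/d^{r-1})^{1/(r+1)}\rceil$, the same proof gives regret $O(d^{r/(r+1)}T^{1-1/(2r+2)})$ when the other parameters are fixed. We claim optimality only for $r=1$.

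\medskip
\noindent\textbf{Computation.} Algorithm \ref{alg} enumerates tables and is not efficient. To see the obstruction, let $x$ be a uniform subset of $[d]$, let $z\in\{\pm1\}^d$ always be missing, and let $p$ be uniform. Take $\tau_j^y=\one\{y=v_j\}$ for an unknown $v$, and $f^*=\frac12+\frac a4\prod_{j\in x}z_j$ for $a=\pm1$. Here $K=C=|\cT|=2$. A parity example $(x,y)$ with noise rate $1/4$ simulates a round through $r(a)=\one\{a=y\}$. A polynomial-time algorithm with regret $\mathrm{poly}(d)\,T^{3/4}$ would therefore learn to predict noisy parities in polynomial time, which is believed to be impossible; see \cite{BKW}.

\section{Fundamental Limits of Pre-Trained Model Calibration}\label{sec:limits}

\subsection{Minimax Lower Bound}

We now show that the calibration term is necessary, even for a known reward function and a pre-trained model with no estimation error.

\begin{theorem}\label{thm:lower}
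Let $K\ge2$ and $d,\ell,T\ge1$ be integers, and let $C\ge2$ and $\cE\in(0,1]$. There is a family of instances with common $\cF,\cP,\cT$ and $(\nu_j)$ such that:
\begin{itemize}
\item[(a)] Assumptions \ref{ass:reward} and \ref{ass:tilt} hold with $|\cF|=|\cP|=1$ and $|\cT|=2^\ell$, the concentration is at most $C$, and every imputer has elasticity at most $\cE$;
\item[(b)] the pre-trained model is the exact law of $z$ given $x$ and $S=\emptyset$, and $o$ has the same law in all instances;
\item[(c)] every algorithm incurs, on some instance,
\[
\Reg(T)\gtrsim\min\Big\{\sqrt{\cE}\,T,\ \big(d(K+d)\,C\ell\,\cE\big)^{1/4}T^{3/4}+\frac{\sqrt{Kd^2C\ell\,T}}{\log(eK)}\Big\}.
\]
\end{itemize}
\end{theorem}

The theorem has three consequences.

\textbf{First}, it matches the calibration term of Theorem \ref{thm:regret} at every horizon, up to a constant when $K$ is fixed and up to $\log^{1/4}(eK)$ when $d$ is fixed. For $\ell=1$, the class $\cT$ consists of two constants. Hence, for fixed $K,C,\cE,|\cF|,|\cP|$ and $T\ge d^2$, the minimax regret under arbitrary selection functions $w_j(z_j)$ is $\sqrt d\,T^{3/4}$ up to a logarithmic factor.

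\textbf{Second}, for all $K$ and $d$, the regret is $\Omega(\sqrt{\cE}\,T)$ whenever $T\le H/(\cE\log^3(eK))$. Thus $H/\cE$ is, up to powers of $\log K$, the horizon at which calibration starts to pay. In particular, the coefficient $(H\cE)^{1/4}$ of $T^{3/4}$ is optimal in all parameters jointly, up to such powers, among bounds that hold for all $T$.

\textbf{Third}, letting $C$ or $\ell$ grow gives $\Omega(\sqrt{\cE}\,T)$ at any horizon. If either restriction is dropped, a linear term like that of \cite{HSL} is unavoidable, even against our weaker benchmark.

By (b), calibration from the observed covariates alone learns nothing about these instances. All the information is in the rewards.

\subsection{Pre-Training on the Whole Population}

When $d=\ell=1$, the hard instances can be taken to be self-masking, with missingness probabilities in $\{1/3,3/5\}$. Their difficulty comes from the data on which the model was trained, as the next result shows. It is a regret counterpart of identification by refreshment samples \cite{HIRR}.

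\begin{theorem}\label{thm:pop}
Suppose that Assumption \ref{ass:reward} holds, that the known measure $\nu_j$ is the population law of $z_j$, and that the pre-trained model $p$ is the population law of $z$ given $x$, with $p_j(z_j\mid x,z_{-j})\le C$ for all $j$. Given $(x,z)$, let the covariates be observed independently with unknown and arbitrary probabilities $e_j(z_j)\in[0,1]$. Then there is an algorithm with
\[
\Reg(T)\lesssim\sqrt{KT\,(\log|\cF|+Cd^3)} .
\]
\end{theorem}

With a population model, the law of the hidden values is the population law minus the law of the revealed values. Each revealed value is then informative about every context. With a model of the complete records this subtraction is unavailable.

\section{Discussion and Future Directions}

We have shown that rewards can calibrate a pre-trained model under MNAR selection of unknown functional form, at a cost polynomial in the number of covariates. Hu and Simchi-Levi suggested that elasticity is a fundamental measure of the quality of a pre-trained model. Our bounds support this in a minimax sense: regret scales as $\cE^{1/2}$ before the horizon $H/\cE$ and as $\cE^{1/4}$ after it.

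Several questions remain. When $K$ and $d$ are both large and $T$ is far beyond $H/\cE$, our bounds differ by a factor of up to $(\min\{K,d\}\log(eK))^{1/4}$. We have not optimized the dependence on $d$ in Theorem \ref{thm:pop}, and we do not know the optimal rate under interactions. It would also be useful to find natural reward classes that permit polynomial-time calibration, and to extend the grid argument to reinforcement learning with missing state variables.

\appendix
\section{Useful Mathematical Tools}

\begin{lemma}[Exp4; \cite{ACFS}, Theorem 18.1 of \cite{LS}]\label{lem:exp4}
For every finite policy class $\Pi$ and every fixed sequence of $T$ observations and reward vectors in $[0,1]^K$, the expected total reward of Exp4 is at least that of the best policy in $\Pi$ minus $\sqrt{2KT\log|\Pi|}$.
\end{lemma}

\begin{lemma}[Warren's bound; see \cite{GJ}]\label{lem:warren}
Any $M\ge1$ real polynomials of degree at most $d\ge1$ in $n$ variables realize at most $(8edM)^n$ sign vectors in $\{-,0,+\}^M$.
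\end{lemma}

\begin{lemma}[Double sampling \cite{BEHW}]\label{lem:net}
Suppose that a family of sets has at most $e^\Gamma$ traces on any $2n$ points, and let $\varepsilon\ge8/n$. The probability that some member of measure greater than $\varepsilon$ contains none of $n$ i.i.d.\ points is at most $2e^\Gamma2^{-\varepsilon n/2}$.
\end{lemma}

\begin{lemma}[Change of measure]\label{lem:change}
If $\KL(P\|U)\le\alpha$, then $|Ph-Uh|\le\sqrt\alpha\,(\sqrt{Ph^2}+\sqrt{Uh^2})$ for every bounded $h$. If $0\le h\le\theta$, then also $Uh\le2Ph+2\theta\alpha$.
\end{lemma}
\begin{proof}
For densities $p$ and $u$, we have $\int(\sqrt p-\sqrt u)^2\le\KL(P\|U)$. The first claim is the Cauchy--Schwarz inequality for $\int h(\sqrt p+\sqrt u)(\sqrt p-\sqrt u)$. The second follows from $u\le2p+2(\sqrt p-\sqrt u)^2$.
\end{proof}

We also use the standard identity for a mixture $\bar Q=\int Q_y\,w(dy)$ and any law $R$:
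\begin{equation}\label{eq:comp}
\int\KL(Q_y\|R)\,w(dy)=\int\KL(Q_y\|\bar Q)\,w(dy)+\KL(\bar Q\|R).
\end{equation}

\section{Proofs in Section \ref{sec:alg}}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
By \eqref{eq:tilt}, on the event $\{j\in S\}$ the density of $z_j$ given $(x,z_{-j},S)$ is proportional to $y\mapsto p(y,z_{-j}\mid x)\,\tau_j^y(x)$. This does not depend on $S$. It is therefore also the density of $z_j$ given $(x,z_{-j})$ and the event $\{j\in S\}$. By Bayes' rule, that density is at most $p_j^*(y\mid x,z_{-j})/\PP(j\in S\mid x,z_{-j})$. Take the essential supremum over $y$, multiply by $\one\{j\in S\}$, and take the expectation given $(x,z_{-j})$. The denominator cancels, and summing over $j$ gives the claim.
\end{proof}

The next lemma is the main technical step.

\begin{lemma}[Planting]\label{lem:plant}
Let $Z=(Z_1,\dots,Z_s)$ have a density with respect to $\nu_{[s]}$, and let $q_j(\cdot\mid Z_{-j})$ be its conditional densities. Let $G$ be an $s\times m$ random grid and let $I$ be uniform on $[m]^s$, with $Z,G,I$ independent. Form $G^+$ from $G$ by replacing $G_{j,I_j}$ with $Z_j$ for every $j$. Then for every map $\phi$ from grids to $[K]$,
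\[
\KL\Big(\mathrm{Law}\big(Z,\phi(G^+)\big)\,\Big\|\,\mathrm{Law}\big(Z,\phi(G)\big)\Big)\le\frac{\log(eK)}m\sum_{j=1}^s\EE\|q_j(\cdot\mid Z_{-j})\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_j=\nu_j^{\otimes m}$ be the law of row $j$ of $G$. Let $\Lambda_j^y$ be the law of that row after $y$ is planted at a uniform position. For fixed rows $g_{>j}$ and values $z_{\le j}$, define two laws on $[K]$:
\begin{itemize}
\item $P_j(z_{\le j},g_{>j})$ is the law of $\phi(g_1,\dots,g_s)$ when the rows $g_l\sim\Lambda_l^{z_l}$, $l\le j$, are independent;
\item $U_j(g_{>j})$ is its law when the rows $g_l\sim\Lambda_l$, $l\le j$, are independent.
\end{itemize}
Put
\[
A_j=\EE\,\KL\big(P_j(Z_{\le j},G^+_{>j})\,\big\|\,U_j(G^+_{>j})\big).
\]
Then $A_0=0$, because both laws are the point mass at $\phi(G^+)$. Also $A_s$ is the divergence in the statement. It suffices to bound each increment.

Fix $j$ and condition on $W=(Z_{<j},G^+_{>j})$. This variable is a function of $Z_{-j}$ and of randomness independent of $(Z,G_j,I_j)$. Hence, given $W$, the variable $Z_j$ has density $\rho=\EE[q_j(\cdot\mid Z_{-j})\mid W]$, and
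\begin{equation}\label{eq:rho}
\EE\|\rho\|_\infty\le\EE\|q_j(\cdot\mid Z_{-j})\|_\infty .
\end{equation}
We drop the index $j$ from $\nu_j,\Lambda_j,\Lambda_j^y$. Given $W$, the row $G_j^+$ has law $\Lambda^\rho=\int\Lambda^y\rho(y)\,\nu(dy)$. For a row $g=(g^1,\dots,g^m)$, write
\[
\kappa(g)=P_{j-1}(Z_{<j},g,G^+_{>j}),\qquad u(g)=U_{j-1}(g,G^+_{>j}).
\]
For a law $Q$ on rows, write $\kappa Q=\int\kappa(g)\,Q(dg)$, and define $uQ$ in the same way. By construction, $P_j(Z_{<j},y,G^+_{>j})=\kappa\Lambda^y$ and $U_j(G^+_{>j})=u\Lambda$. So $A_j=\EE a$ and $A_{j-1}=\EE a'$, where
\[
a=\int\KL(\kappa\Lambda^y\|u\Lambda)\,\rho(y)\,\nu(dy),\qquad a'=\int\KL(\kappa(g)\|u(g))\,\Lambda^\rho(dg).
\]
By \eqref{eq:comp},
\begin{equation}\label{eq:split}
a=\int\KL(\kappa\Lambda^y\|\kappa\Lambda^\rho)\,\rho(y)\,\nu(dy)+\KL(\kappa\Lambda^\rho\|u\Lambda).
\end{equation}

\emph{First term.} By \eqref{eq:comp} again, replacing $\kappa\Lambda^\rho$ with $\kappa\Lambda$ can only increase this term. It is thus at most $\|\rho\|_\infty\int\KL(\kappa\Lambda^y\|\kappa\Lambda)\,\nu(dy)$. Draw $g\sim\Lambda$ and $Y\sim\kappa(g)$. Then $\kappa\Lambda$ is the law of $Y$, and $\kappa\Lambda^y$ is the average over $i\in[m]$ of the law of $Y$ given $g^i=y$. Writing $\mathsf I$ for mutual information, convexity of $\KL$ and independence of the entries $g^i$ give
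\[
\int\KL(\kappa\Lambda^y\|\kappa\Lambda)\,\nu(dy)\le\frac1m\sum_{i=1}^m\mathsf I(g^i;Y)\le\frac{\mathsf I(g;Y)}m\le\frac{\log K}m .
\]

\emph{Second term.} Compare the joint laws $\Lambda^\rho(dg)\kappa(g)$ and $\Lambda(dg)u(g)$ of a row and an output. Data processing and the chain rule give
\[
\KL(\kappa\Lambda^\rho\|u\Lambda)\le\KL(\Lambda^\rho\|\Lambda)+a'.
\]
Since $(d\Lambda^\rho/d\Lambda)(g)=\frac1m\sum_i\rho(g^i)$, we have
\[
\KL(\Lambda^\rho\|\Lambda)\le\chi^2(\Lambda^\rho\|\Lambda)=\frac{\mathrm{Var}_\nu(\rho)}m\le\frac{\|\rho\|_\infty}m .
\]

Substituting into \eqref{eq:split} gives $a\le a'+\|\rho\|_\infty\log(eK)/m$. Take expectations, apply \eqref{eq:rho}, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Write $\tilde f(o,a)=f^*(x,\tilde g(o),a)$ and $\cA(o)=\cA_{f^*}(o)$. Let
\[
\Delta=\max_a|f^*(x,z,a)-\tilde f(o,a)|,\qquad\bar\Delta=\EE[\Delta\mid o].
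\]
Then $\EE\bar\Delta^2\le\EE\Delta^2\le\cE$, and $|\mu(o,a)-\tilde f(o,a)|\le\bar\Delta$ for all $a$.

\emph{Step 1: screening.} Let $a^\circ(o)$ maximize $\mu(o,\cdot)$ over $\cA(o)$. The set $\cA(o)$ contains the maximizer of $\tilde f(o,\cdot)$. So every $a\notin\cA(o)$ has $\mu(o,a)-\mu(o,a^\circ)\le2\bar\Delta-\theta\le\bar\Delta^2/\theta$. Hence
\begin{equation}\label{eq:screen}
V^*-V(a^\circ)\le\cE/\theta .
\end{equation}
For $a\in\cA(o)$, the gap $\gamma(o,a)=\mu(o,a^\circ)-\mu(o,a)$ lies in $[0,\theta+2\bar\Delta]$.

\emph{Step 2: planting.} Take $G$ independent of $(o,z)$. Form $G^+$ by planting $z_j$ at an independent uniform position $I_j$ of row $j$, for each $j\in S$. Let $P$ be the law of $(o,z,\pi_{G^+}(o))$ and let $U$ be the law of $(o,z,\pi_G(o))$. Under both, $(o,z)$ has its true law and the action lies in $\cA(o)$. For fixed $o$, the action $\pi_G(o)$ is a $K$-valued function of the rows in $S$. Applying Lemma \ref{lem:plant} conditionally on $o$ and averaging gives $\KL(P\|U)\le\alpha$.

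\emph{Step 3: the planted rule is a Bayes rule.} Given $o$, the pair $(I,G^+)$ has density $m^{-|S|}q(g[i]\mid o)$ at $(i,g)$, with respect to counting measure times the law of $G$. So, given $(o,G^+)$, the index $I$ equals $i$ with probability proportional to $q(G^+[i]\mid o)$, and $z_S=G^+[I]$. By \eqref{eq:piG}, $\pi_{G^+}(o)$ therefore maximizes $\EE[f^*(x,z,a)\mid o,G^+]$ over $a\in\cA(o)$. In particular,
\[
Pf^*\ge\EE f^*(x,z,a^\circ(o))=V(a^\circ).
\]
Let $h(o,z,a)=f^*(x,z,a)-\mu(o,a)$. The last inequality says that $P\gamma\le Ph$. Under $U$ the action is independent of $z$ given $o$, so $Uh=0$. Since $|h|\le\Delta+\bar\Delta$, both $Ph^2$ and $Uh^2$ are at most $4\cE$. Lemma \ref{lem:change} gives
\[
P\gamma\le Ph-Uh\le4\sqrt{\alpha\cE}.
\]

\emph{Step 4: removing the planted values.} Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1=\min\{\gamma,\theta\}$, so that $0\le\gamma_2\le2\bar\Delta$. Lemma \ref{lem:change} gives $U\gamma_1\le2P\gamma_1+2\theta\alpha$ and $U\gamma_2\le P\gamma_2+4\sqrt{\alpha\cE}$. Therefore
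\[
V(a^\circ)-\EE_GV(\pi_G)=U\gamma\le2P\gamma+2\theta\alpha+4\sqrt{\alpha\cE}\le12\sqrt{\alpha\cE}+2\theta\alpha .
\]
Adding \eqref{eq:screen} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
The minimum in the statement is $\min\{\sqrt{\cE}\,T,(H\cE)^{1/4}T^{3/4}\}$. Its first entry is the smaller one exactly when $T\le H/\cE$. In that case, the plug-in policy of $f^*$ loses at most $2\EE\bar\Delta\le2\sqrt{\cE}$ per round, and Lemma \ref{lem:exp4} gives the claim.

Now let $T>H/\cE$, and put $m_0=\sqrt{T\cE C\log(eK)/(KL)}$. Then $m_0>dC\log(eK)\ge1$, so $m_0\le m\le2m_0$. Direct substitution gives
\begin{equation}\label{eq:balance}
\sqrt{KTdLm_0}=T\sqrt{\cE Cd\log(eK)/m_0}=(H\cE)^{1/4}T^{3/4}.
\end{equation}
Take $f=f^*$, take $p$ from Assumption \ref{ass:tilt}, and take $\tau_{j,i}=\tau_j^{G_{j,i}}$. Then the sum in \eqref{eq:policy} is a positive multiple of the sum in \eqref{eq:piG}. Hence $\pi_G$ is one of the policies \eqref{eq:policy}.

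\emph{Finite $\cT$.} Here $\log|\Pi|\le\Gamma=\log(|\cF||\cP|)+dmL$. Lemma \ref{lem:exp4}, applied conditionally on $G$, and Theorem \ref{thm:grid} give
\[
\Reg(T)\le\sqrt{2KT\log(|\cF||\cP|)}+\sqrt{2KTdmL}+15\,T\sqrt{\cE Cd\log(eK)/m}.
\]
By \eqref{eq:balance}, the last two terms sum to at most $17(H\cE)^{1/4}T^{3/4}$.

\emph{Finite-dimensional $\cT$.} Fix $G,f,p,o$. Each sum in \eqref{eq:policy} is a polynomial of degree at most $d$ in the $dmD$ coefficients of the table. The action is determined by the signs of at most $K^2$ differences of these polynomials. By Lemma \ref{lem:warren}, the policies \eqref{eq:policy} realize at most $|\cF||\cP|(16edK^2T)^{dmD}=e^\Gamma$ action patterns on any $2T$ observations.

Let $n=\lceil\sqrt{T\Gamma}\rceil$. If $n\ge T$, the regret is at most $n\lesssim\sqrt{KT\Gamma}$. Otherwise, the algorithm keeps at most $e^\Gamma$ policies. One of them, $\pi'$, agrees with $\pi_G$ on the first $n$ observations. Apply Lemma \ref{lem:net} to the sets $\{o:\pi(o)\ne\pi_G(o)\}$ and integrate the tail bound. This gives $\EE[V(\pi_G)-V(\pi')]\lesssim\Gamma/n$. The regret relative to $\pi_G$ is thus at most a constant times $n+T\Gamma/n+\sqrt{KT\Gamma}\lesssim\sqrt{KT\Gamma}$. We conclude as in the finite case.

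\emph{Misspecification.} Define the comparison policy, either the plug-in policy or $\pi_G$, from the nearby pair. The bounds on regret relative to this policy hold under every i.i.d.\ data law. The value of any policy differs by at most $2\varepsilon$ between the two problems, and hence so does $V^*$. The loss of the comparison policy therefore grows by at most $4\varepsilon$ per round.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:location}]
The admissible noise densities vanish at $\pm1$. They are thus bounded by $\beta$, and $\beta\ge1$. We may assume $T\ge K\beta$, since the bound is trivial otherwise. Put $\varepsilon=(K\beta/T)^{1/3}$. The admissible densities contain a sup-norm $\varepsilon$-net $\Psi$ with $\log|\Psi|\lesssim\beta/\varepsilon$ \cite[Chapter 5]{Wain}. Let $\nu_1$ be uniform on $[-2,2]$, and let $\cP=\{4\psi(z-g(x)):\psi\in\Psi,\ g\in\cG\}$.

Replace the true noise density by its nearest element of $\Psi$, and keep the law of $x$ and the mechanism unchanged. This moves the law of $(x,z,S)$ by at most $\varepsilon$ in total variation. The new law satisfies Assumption \ref{ass:tilt}, and Proposition \ref{prop:conc} allows $C=4\beta$. Apply Theorem \ref{thm:regret} with $\cE=1$. The extra terms satisfy
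\[
\sqrt{KT\beta/\varepsilon}+\varepsilon T=2(K\beta)^{1/3}T^{2/3}\le2(K\beta)^{1/4}T^{3/4}.\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:limits}}

We begin with a standard testing argument, in the manner of \cite{ACFS}.

\begin{lemma}\label{lem:test}
Let $x$ be uniform on a set $\cX$ of size $M$, let $S$ be uniform on $\{\emptyset,[d]\}$ and independent of $x$, and let $2\le k\le K$. Consider instances indexed by $v:\cX\to[k]$ whose data law given $S=\emptyset$ does not depend on $v$. Given $x$ and $S=[d]$, let $r(a)=0$ for $a>k$, and let $r(a)$ be Bernoulli with mean $\mu_0+\delta\one\{a=v(x)\}$ for $a\le k$. If $\frac12\le\mu_0\le\mu_0+\delta\le\frac34$ and $\delta\le\frac15\sqrt{Mk/T}$, then every algorithm has $\Reg(T)\ge\delta T/8$ for some $v$.
\end{lemma}

\begin{proof}
Fix a round $t$, a context $x$, and the values of $v$ away from $x$. Let $Q_a$ be the law of the history before round $t$ when $v(x)=a$. Let $Q_0$ be its law when all $k$ means at $x$ equal $\mu_0$. Let $n_a$ count the earlier rounds with context $x$, $S=[d]$ and action $a$. The divergence between the two Bernoulli laws is at most $16\delta^2/3$, and $\sum_aQ_0n_a\le T/(2M)$. By the chain rule,
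\[
\frac1k\sum_{a\le k}\KL(Q_0\|Q_a)\le\frac{8T\delta^2}{3Mk}\le\frac8{75}.
\]
Let $\pi_t(a)$ be the probability, given the history, that the algorithm plays $a$ when shown $x$ and $S=[d]$. The inequalities of Pinsker and Jensen give
\[
\frac1k\sum_{a\le k}Q_a\pi_t(a)\le\frac1k+\sqrt{\frac4{75}}\le\frac34 .
\]
Averaging over $x$ and a uniform $v$, the regret of round $t$ is at least $\frac12\cdot\frac14\cdot\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We build two families from the same parts.

\emph{Common parts.} Let $B=\lfloor C/2\rfloor$ and let $N$ be odd. Each covariate is a pair $z_j=(b_j,R_j)\in[B]\times\{\pm1\}^{N\times K}$, and $\nu_j$ is uniform. For $v\in[K]^N$, define
\[
w_v(R)=1+\tfrac12\,\mathrm{sign}\Big(\sum_{n=1}^NR[n,v_n]\Big)\in\{\tfrac12,\tfrac32\}.
\]
Let $X_N$ be a sum of $N$ independent signs, and put $\iota=\EE|X_N|/N\le1$. H\"older's inequality gives $\EE|X_N|\ge(\EE X_N^2)^{3/2}/(\EE X_N^4)^{1/2}$, so $\iota\ge1/(2\sqrt N)$. For uniform $R$, symmetry gives
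\begin{equation}\label{eq:maj}
\EE\,w_v(R)=1,\qquad\EE\big[w_v(R)\,R[n,a]\big]=\tfrac\iota2\,\one\{a=v_n\}.
\end{equation}

The context is uniform on a set $\cX$ of size $M$, and has components $b\in[B]$, $l\in[\ell]$ and $n\in[N]$. Under $p(\cdot\mid x)$, every $b_j$ equals $b$. The class $\cT$ consists of the $2^\ell$ functions of $l$ with values in $\{\frac12,\frac32\}$. The set $S$ is uniform on $\{\emptyset,[d]\}$ and independent of $x$. Given $S=\emptyset$, the covariates follow $p$. Given $S=[d]$, they follow \eqref{eq:tilt}, with factors that depend on an index $v:\cX\to[k]$. Thus Assumption \ref{ass:tilt} and part (b) hold.

Rewards are Bernoulli, with $f^*=\frac12+\Delta\,\varphi(x,z,a)$ for $a\le k$ and $f^*=0$ for $a>k$. Here $\varphi$ takes values in $[0,1]$ and $0<\Delta\le\sqrt{\cE}/4$. So every imputer has elasticity at most $\Delta^2\le\cE$. In each family we shall have
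\[
\EE[\varphi(x,z,a)\mid x,\,S=[d]]=\varphi_0+\sigma\one\{a=v(x)\}\qquad(a\le k)
\]
for constants $\varphi_0\ge0$ and $\sigma>0$. Choose $\Delta$ so that $\sigma\Delta=\min\{\sigma\sqrt{\cE}/4,\frac15\sqrt{Mk/T}\}$. Lemma \ref{lem:test} then gives
\begin{equation}\label{eq:generic}
\max_v\Reg(T)\gtrsim\min\big\{\sigma\sqrt{\cE}\,T,\ \sqrt{MkT}\big\}.
\end{equation}
Suppose that for every real $s\ge1$ we can choose $N$ with $\sigma\gtrsim s^{-1/2}$ and $Mk\gtrsim As$. Then the choice $s=\max\{1,\sqrt{\cE T/A}\}$ turns \eqref{eq:generic} into
\begin{equation}\label{eq:opt}
\max_v\Reg(T)\gtrsim\min\big\{\sqrt{\cE}\,T,\ (A\cE)^{1/4}T^{3/4}\big\}.
\end{equation}

\emph{Family I: independent covariates.} Let $k=K$ and $x=(b,l,j_0,n)$ with $j_0\in[d]$, so that $M=B\ell dN$. Under $p$, the arrays $R_j$ are independent and uniform. Put
\[
\varphi(x,z,a)=\tfrac12\big(1+R_{j_0}[n,a]\big),\qquad\tau_j^{z_j}(o)=w_{v(b_j,l,j,\cdot)}(R_j).
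\]
For fixed $z_j$, this factor depends on $o$ only through $l$, so it lies in $\cT$. Each $q_j$ is at most $\frac32B\le C$. By \eqref{eq:maj}, $\sigma=\iota/4\ge1/(8\sqrt N)$. Taking $N$ to be the least odd integer at least $s$ gives \eqref{eq:opt} with $A=KdC\ell$. When $d=\ell=1$, the missingness probability is $\tau_1^z/(1+\tau_1^z)\in\{\frac13,\frac35\}$, a function of $z$ alone.

\emph{Family II: covariates with a common cause.} Let $x=(b,l,n)$, so that $M=B\ell N$. Under $p$, first draw a latent $u$ uniformly from $[k]$. Then draw the $R_j$ independently, with density $1+\frac12R_j[n,u]$ relative to the uniform law. Let $\varphi(x,z,a)$ be the posterior probability of $u=a$ given $n,R_1,\dots,R_d$ in this model. Put
\[
\tau_j^{z_j}(o)=w_{v(b_j,l,\cdot)}(R_j),
\]
which again lies in $\cT$. Tilt the joint law of $(u,z)$ by $\prod_j\tau_j^{z_j}(o)$. The resulting law of $z$ is $q$. The law of $u$ given $z$ is unchanged, so the mean of $\varphi(x,z,a)$ under $q$ is the tilted probability of $u=a$. By \eqref{eq:maj}, that probability is proportional to $(1+\frac\iota4\one\{a=v(x)\})^d$. Therefore
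\[
\sigma=\frac{\lambda-1}{\lambda+k-1},\qquad\lambda=(1+\iota/4)^d .
\]
Given $u$, the tilted $R_j$ are independent with densities at most $\frac32\cdot\frac32$. The conditional density of $R_j$ given the others is a mixture of these densities. Hence $q_j\le\frac94B$. As $\PP(S=[d])=\frac12$, the concentration is at most $\frac98B\le C$. We use this family in two ways.

First take $k=2$, and let $N$ be the least odd integer at least $d^2s$. Then $\lambda-1\ge d/(8\sqrt N)\gtrsim s^{-1/2}$, so $\sigma\gtrsim s^{-1/2}$. This gives \eqref{eq:opt} with $A=d^2C\ell$.

Next take $k=K$, and suppose that $d\ge10\log K$. Let $N$ be the largest odd integer at most $(d/(10\log K))^2$. Then $\log\lambda\ge d\iota/5\ge d/(10\sqrt N)\ge\log K$, so $\sigma\ge(K-1)/(2K-1)\ge1/3$. Now \eqref{eq:generic} gives
\begin{equation}\label{eq:third}
\max_v\Reg(T)\gtrsim\min\big\{\sqrt{\cE}\,T,\ \sqrt{Kd^2C\ell\,T}/\log(eK)\big\}.
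\end{equation}
If $d<10\log K$, then $d\gtrsim d^2/\log^2(eK)$, and \eqref{eq:third} follows from \eqref{eq:generic} for Family I with $N=1$.

The largest of the three lower bounds is at least a constant times the bound in (c). For $d=1$, Family I alone suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
Let $\omega_j=(1-e_j)\nu_j$. Let $Q$ be the measure on observations that equals $\PP_x\otimes\bigotimes_{j\notin S}(e_j\nu_j)$ on the pattern $S$. Then
\[
V(\pi)=\int\Phi(o,\pi(o))\,Q(do),\qquad\Phi(o,a)=\int f^*(x,z,a)\,p(z\mid x)\,\omega_S(dz_S).
\]
Split $dn$ past rounds into $d$ blocks of size $n$. From block $j$, form the signed measure
\[
\hat\omega_j=\nu_j-\frac1n\sum_{t\in\text{block }j}\one\{j\notin S_t\}\,\delta_{z_{t,j}},
\]
which uses only revealed values. The errors $\xi_j=\hat\omega_j-\omega_j$ are independent and centered, and $\EE(\int h\,d\xi_j)^2\le\frac1n\int h^2d\nu_j$. Applying this one coordinate at a time gives
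\begin{equation}\label{eq:tensor}
\EE\Big(\int h\,d\xi_A\Big)^2\le n^{-|A|}\int h^2\,d\nu_A\qquad(A\subseteq[d]).
\end{equation}
For $f\in\cF$, let $\hat\pi_f(o)$ maximize $\hat\Phi_f(o,a)=\int f(x,z,a)\,p(z\mid x)\,\hat\omega_S(dz_S)$. Then
\[
V^*-V(\hat\pi_{f^*})\le2\int\max_a|\hat\Phi_{f^*}(o,a)-\Phi(o,a)|\,Q(do).
\]
Expanding the product $\hat\omega_S$ gives
\[
\hat\Phi_{f^*}(o,a)-\Phi(o,a)=\sum_{\emptyset\ne A\subseteq S}\int h_{A,a}\,d\xi_A,\qquad h_{A,a}(z_A)=\int f^*(x,z,a)\,p(z\mid x)\,d\omega_{S\setminus A}.
\]
Put $Y_A(o)=\int p(z_{[d]\setminus A}\mid x)\,d\omega_{S\setminus A}$. The density of $z_j$ given $x$ and any subset of the other coordinates is an average of full conditional densities, so it is at most $C$. By the chain rule, $p(z_A\mid x,z_{[d]\setminus A})\le C^{|A|}$. Hence $0\le h_{A,a}\le C^{|A|}Y_A$ and $\int h_{A,a}\,d\nu_A\le Y_A$. Bounding a maximum by the root of the sum of squares, \eqref{eq:tensor} gives
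\[
\EE\max_a\Big|\int h_{A,a}\,d\xi_A\Big|\le\sqrt K\,(C/n)^{|A|/2}\,Y_A(o).
\]
Since $\omega_j+e_j\nu_j=\nu_j$, summing over the patterns that contain $A$ gives $\int\one\{S\supseteq A\}\,Y_A\,dQ=1$. Therefore, for $n\ge Cd^2$,
\[
V^*-\EE V(\hat\pi_{f^*})\le2\sqrt K\Big[\big(1+\sqrt{C/n}\big)^d-1\Big]\le4d\sqrt{KC/n}.
\]

The algorithm plays arbitrarily in round $1$. In epoch $s\ge1$, which consists of the rounds in $(2^{s-1},2^s]$, it takes $n=\lfloor2^{s-1}/d\rfloor$. If $n\ge Cd^2$, it runs Exp4 over $\{\hat\pi_f:f\in\cF\}$. By the last display and Lemma \ref{lem:exp4}, the regret of this epoch is at most a constant times $\sqrt{K2^s(\log|\cF|+Cd^3)}$. If $n<Cd^2$, it plays arbitrarily. Then $2^s\le4Cd^3$, so the same bound holds trivially. Summing over the epochs completes the proof.
\end{proof}

\end{document}
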